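# Positive Covert Rates over Unknown Channels: The Capacity with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive covert rate is achievable when a mixture of channel inputs reproduces the warden's innocent output, but finding that mixture requires knowing the channel. We consider memoryless classical and classical-quantum channels that depend on a parameter known only to the warden. The transmitter shares a key with the receiver and obtains causal, possibly noisy, classical feedback. We assume finite alphabets and dimensions, a smooth channel family with input-independent supports, an innocent output interior to the convex hull of the outputs, and feedback that identifies the parameter. Under these assumptions we determine the covert capacity. In the resulting single-letter formula, the convex-hull condition is joined by a linear matrix inequality involving the Fisher information of the feedback. When the warden's output is classical and is fed back, the inequality says that the input distribution must be at least as informative about the channel as the innocent symbol. Even for arbitrarily small uncertainty, the capacity can be all, a proper fraction, or none of the known-channel capacity. Achievability rests on a dithered controller, modeled on Burke's theorem, that cancels the estimation error without being visible to the warden.

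## I. Introduction

The square-root law limits covert communication over many classical [2]–[4] and classical-quantum [5], [6] channels to $O(\sqrt n)$ bits in $n$ uses. Several mechanisms are known to give a positive rate instead:

- *An uncertain warden.* The warden does not know its own noise statistics [7], possibly because of a jammer [8].
- *State information.* The transmitter observes a channel state and correlates its input with it [9].
- *A redundant innocent symbol.* A mixture of other inputs induces the innocent output [4], [5]. ZivariFard, Wang, and Ashikhmin [1] show that this arises naturally when the input alphabet is rich compared with the warden's output.

The last mechanism needs no helper and no weakness of the warden, but it relies on an exact cancellation. The warden detects a bias of order $n^{-1/2}$ per symbol, so the mixture must be accurate to $o(n^{-1/2})$. Even $n$ observations of the channel determine it only to order $n^{-1/2}$. Estimating the channel and then applying the scheme of [1] therefore does not in general give a positive rate with vanishing detectability. This paper determines when a positive rate survives, and how large it is.

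### A. Our Contributions

We work under the regularity, interior and identifiability assumptions A1–A3 of Section II.

For classical channels whose warden output is fed back, the capacity is obtained by adding a Fisher information constraint to the known-channel formula (Theorem 1). If the innocent output distribution is known, uncertainty about all other inputs costs nothing. For the threshold channel of [1] with any finite input alphabet, an unknown gain is free, while any interval of uncertainty about the threshold makes the capacity zero.

Our main result, Theorem 2, gives the capacity of classical-quantum channels with general classical feedback. The transmitter need not see the warden's output. Theorem 3 bounds the key rate, which can be arbitrarily small when the warden is degraded.

Theorem 4 treats sublinear throughput. Without feedback, at most $O(\sqrt n)$ bits can be sent unless one non-trivial mixture works for every parameter. With feedback and a non-trivial receiver, every throughput $o(n)$ is achievable, even if the capacity is zero.

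### B. State of the Art

Positive-rate covert coding over known channels is treated in [1], [4], [5]. Uncertainty about the warden's channel has been handled by worst-case designs without feedback, for MIMO [10], [11] and optical [12] channels. In the compound model of [13], the legitimate terminals know the channel and wish to hide it. Universal steganography [14], [15] allows an unknown cover distribution, but its channel is noiseless. Feedback coding for covert communication between generative agents appears in [16]. We know of no earlier capacity formula in which the transmitter must learn the covert mixture.

Our controller adapts the idea behind Burke's output theorem [17]. Posterior matching [18] also uses feedback to produce i.i.d. outputs, but over a known channel. The converse uses the Chapman–Robbins argument [19], and its conclusion has the form of Godambe's inequality [20]. A related obstruction limits sample amplification [21]. The coding layer uses Hayashi's universal decoder [22] and the soft-covering bound of Cheng and Gao [24].

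### C. Notation

We write $\mathbb H$, $\mathbb I$ and $\mathbb D$ for entropy, mutual information and relative entropy. Rates, $\mathbb H$, $\mathbb I$ and $\log$ use base 2, while $\mathbb D$ is in nats. The Euclidean or Hilbert–Schmidt norm is $|\cdot|$, the Schatten norms are $\|\cdot\|_\alpha$, and $\succeq$ is the semidefinite order. The pseudoinverse of $J$ is $J^+$, and $\delta_x$ is the point mass at $x$. Unless stated otherwise, constants in $O(\cdot)$ and positive constants $c_i$ depend only on the channel family.

### D. Paper Organization

Section II defines the problem. Sections III and IV treat classical and classical-quantum channels, and Section V concludes. The main proofs are in the appendices.

## II. Problem Statement

### A. Channels and Codes

Let $\mathcal X$ be a finite input alphabet with innocent symbol $x_0$, and let $\Theta\subset\mathbb R^d$ be bounded, open and convex. On input $x$, the channel with parameter $\theta\in\Theta$ returns to the transmitter a symbol $F=f$ from a finite alphabet with probability $V_\theta(f|x)$. It also outputs a finite-dimensional state $\rho^\theta_{YZ}(x,f)$, where $Y$ goes to the receiver and $Z$ to the warden. Anything the warden overhears of the feedback counts as part of $Z$. The channel is memoryless, and $\theta$ is fixed during the block. Classical outputs correspond to diagonal states. Put

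$$\rho^\theta_{YZ}(x)\triangleq\sum_f V_\theta(f|x)\rho^\theta_{YZ}(x,f),\qquad \sigma_\theta\triangleq\rho_Z^\theta(x_0).$$

**Definition 1.** A code of length $n$ has an independent uniform message $M\in\mathcal M$ and key $K\in\mathcal K$. The encoder chooses $X_t$ from $(M,K,X^{t-1},F^{t-1})$ and private randomness. The decoder is a key-dependent measurement of $Y^n$. Neither depends on $\theta$. With $P_e^\theta$ the average error probability, a sequence of codes is reliable and covert if

$$\sup_{\theta\in\Theta}\Big(P_e^\theta+\big\|\rho^\theta_{Z^n}-\sigma_\theta^{\otimes n}\big\|_1\Big)\to0. \tag{1}$$

**Definition 2.** A pair $(R,R_K)$ is achievable if (1) holds for codes with $|\mathcal M|=\lceil2^{nR}\rceil$ and $|\mathcal K|=\lceil2^{nR_K}\rceil$. The covert capacity $C_{\rm fb}$ is the supremum of the rates $R$ achievable with some finite $R_K$.

### B. Assumptions

Define the warden's deviations from the innocent state,

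$$g_\theta(x,f)\triangleq\rho_Z^\theta(x,f)-\sigma_\theta,\qquad \mu_\theta(x)\triangleq\rho_Z^\theta(x)-\sigma_\theta .$$

We identify the real span of all the $g_\theta(x,f)$ isometrically with $\mathbb R^k$, and take $k\ge1$. We assume that for some $w\in(0,1)$ the following hold for all $\theta,\theta',x,x',f$.

- **A1 (Regularity).** $V_\theta$ and $\rho^\theta_{YZ}$ have bounded continuous first and second derivatives in $\theta$. Moreover, $V_\theta(f|x)\ge w$, $\sigma_\theta\succeq wI$, and $\rho_B^\theta(x,f)\succeq w\rho_B^\theta(x',f)$ for $B\in\{Y,Z\}$.
- **A2 (Interior innocent state).** $\operatorname{conv}\{\mu_\theta(x):x\in\mathcal X\}$ contains the ball of radius $w$ about $0$ in $\mathbb R^k$.
- **A3 (Identifiability).** $|V_\theta-V_{\theta'}|\ge w|\theta-\theta'|$.

A2 is the stable form of the convex-hull condition of [1]. It forces $|\mathcal X|-1>k$, which is the regime identified there. Our benchmark is the worst-case known-channel capacity

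$$C_{\rm kn}\triangleq\inf_{\theta\in\Theta}\ \max_{p:\,\sum_xp(x)\mu_\theta(x)=0}\mathbb I_\theta(X;Y).$$

We record a consequence of A2. If $\bar\mu$ is the uniform average of the $\mu_\theta(x)$, then $-w\bar\mu/2$ lies in their convex hull. Mixing its weights with the uniform distribution gives a distribution $p^\circ_\theta$ with

$$p^\circ_\theta(x)\ge c_0,\qquad\sum_xp^\circ_\theta(x)\mu_\theta(x)=0,\qquad\Gamma_\theta\triangleq\sum_xp_\theta^\circ(x)\mu_\theta(x)\mu_\theta(x)^T\succeq c_0w^2I. \tag{2}$$

We call the receiver *non-trivial* if $\inf_\theta\max_x\|\rho_Y^\theta(x)-\rho_Y^\theta(x_0)\|_1>0$. In that case concavity and Pinsker's inequality give, for all $\theta,\theta'$ and $\alpha\in[0,1]$,

$$\mathbb I_\theta(X;Y)\ge c_1\alpha\quad\text{when } X\sim(1-\alpha)\delta_{x_0}+\alpha p^\circ_{\theta'}. \tag{3}$$

## III. Classical Channels

In this section the warden's channel $W_\theta(z|x)$ is classical and $F=Z$. When $Y=Z$, this is ordinary output feedback. Let $q_\theta\triangleq W_\theta(\cdot|x_0)$, and let $J_\theta(x)$ be the Fisher information matrix of $W_\theta(\cdot|x)$.

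**Theorem 1 (Covert Capacity with Output Feedback).** *Under A1–A3, with $F=Z$ classical,*

$$C_{\rm fb}=\inf_{\theta\in\Theta}\ \max_p\Big\{\mathbb I_\theta(X;Y):\ \sum_xp(x)W_\theta(\cdot|x)=q_\theta,\ \ \sum_xp(x)J_\theta(x)\succeq J_\theta(x_0)\Big\}.$$

Theorem 1 is derived from Theorem 2 in Section IV.

**Corollary 1.** *In the setting of Theorem 1, if $q_\theta$ does not depend on $\theta$, then $C_{\rm fb}=C_{\rm kn}$. If instead $\theta$ lists all the free entries of the transition matrix, then $C_{\rm fb}=0$.*

*Proof.* In the first case $J_\theta(x_0)=0$. In the second, testing the matrix inequality in a direction that changes only the row $x_0$ gives $p(x_0)\ge1$. ∎

**Example 1 (Threshold Channel).** Consider the channel of [1, Sec. III-B] with $Y=Z=F$, standard Gaussian noise $N$, and $x_0=0$. Let $\mathcal X\subset\mathbb R$ be finite and contain both a positive and a negative number. A1–A3 hold and $C_{\rm kn}>0$ in both cases below.

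*Unknown gain.* Let $Z=\mathbf 1\{\theta X+N\ge\tau\}$, where the closure of $\Theta$ lies in $(0,\infty)$. Corollary 1 gives $C_{\rm fb}=C_{\rm kn}$.

*Unknown threshold.* Let $Z=\mathbf 1\{X+N\ge\theta\}$. Then $C_{\rm fb}=0$ for every interval $\Theta$. To see this, let $\phi$ and $\Phi$ be the Gaussian density and distribution function. We have $J_\theta(x)=j(\Phi(x-\theta))$, where

$$j(\Phi(t))=\frac{\phi(t)^2}{\Phi(t)}+\frac{\phi(t)^2}{1-\Phi(t)}.$$

Put $a=\phi/\Phi$ and $b=\phi/(1-\Phi)$, so that $t+a>0$ and $b-t>0$. The variances of $N$ given $N<t$ and given $N>t$ are $1-a(t+a)>0$ and $1-b(b-t)>0$. Differentiating twice gives

$$\tfrac12\phi(t)\,j''(\Phi(t))=a(t+a)^2-a+b(b-t)^2-b<(t+a)-a+(b-t)-b=0.$$

Thus $j$ is strictly concave. By Jensen's inequality, only $\delta_{x_0}$ meets both constraints of Theorem 1.

## IV. Classical-Quantum Channels

### A. Covert Capacity

Let $s_\theta(x,f)\triangleq\nabla_\theta\ln V_\theta(f|x)$. For $(X,F)\sim p(x)V_\theta(f|x)$, define

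$$J_\theta(p)\triangleq\mathbb E[s_\theta s_\theta^T],\qquad G_\theta(p)\triangleq\mathbb E[g_\theta g_\theta^T],\qquad H_\theta(p)\triangleq\mathbb E[\nabla_\theta g_\theta]\in\mathbb R^{k\times d}.$$

All three matrices are linear in $p$.

**Theorem 2 (Covert Capacity with General Feedback).** *Under A1–A3,*

$$C_{\rm fb}=\inf_{\theta\in\Theta}\ \max_{p\in\mathcal P_\theta}\mathbb I_\theta(X;Y),$$

*where*

$$\mathcal P_\theta\triangleq\left\{p:\ \sum_xp(x)\rho_Z^\theta(x)=\sigma_\theta,\quad\begin{pmatrix}J_\theta(p)&H_\theta(p)^T\\H_\theta(p)&G_\theta(p)\end{pmatrix}\succeq0\right\}. \tag{4}$$

Achievability follows from Theorem 3 below with $R_K=\log|\mathcal X|+1$. The converse, which needs only A1, is proved in Appendix E.

**Remark 1 (Intuition).** For invertible $J$, the matrix inequality reads $HJ^{-1}H^T\preceq G$. The left side is the Cramér–Rao error that ignorance of $\theta$ forces the transmitter to add to the warden's statistics. The right side is the part of the warden's natural fluctuation that the transmitter can see, and hence suppress. The error can be hidden exactly when it fits in the place of the suppressed fluctuation.

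**Remark 2 (Mixtures That Need No Learning).** Suppose $\sum_xp(x)\mu_\theta(x)=0$ for all $\theta$. Differentiation gives $H=-\mathbb E[gs^T]$, so the matrix in (4) is the second-moment matrix of $(s,-g)$ and is positive semidefinite. This is Godambe's inequality [20]. In particular, the convex set $\mathcal P_\theta$ always contains $\delta_{x_0}$.

*Proof of Theorem 1.* Here $g_\theta(x,f)=\delta_f-q_\theta$, and $\mathbb R^k$ is the space of vectors with zero sum. If $p$ induces $q_\theta$, then $H=-\nabla q_\theta$ and $G=\operatorname{diag}(q_\theta)-q_\theta q_\theta^T$. On zero-sum vectors, $y^TG^{-1}y=\sum_zy(z)^2/q_\theta(z)$. Hence $H^TG^{-1}H=J_\theta(x_0)$, and a Schur complement in (4) gives the claim. ∎

**Corollary 2 (A Warden Whose Output Is Never Seen).** *Assume A1–A3 and a non-trivial receiver. If $\rho_Z^\theta(x,f)$ does not depend on $f$, and $J_\theta(\delta_{x_0})$ is positive definite uniformly in $\theta$, then $C_{\rm fb}>0$.*

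*Proof.* Here $g_\theta(x_0,f)\equiv0$. For $p=(1-\alpha)\delta_{x_0}+\alpha p_\theta^\circ$ we have $G=\alpha\Gamma_\theta$, $H=O(\alpha)$ and $J\succeq(1-\alpha)J_\theta(\delta_{x_0})$. Thus $H^TG^{-1}H\preceq J$ for a small $\alpha>0$ independent of $\theta$. Apply (3). ∎

**Example 2 (A Qubit Warden).** Let $\mathcal X=\{-1,0,1\}$, $x_0=0$, and $\Theta=(-\vartheta,\vartheta)$ with $\vartheta\le1/4$. Let $Y=F$ be binary with $V_\theta(1|x)=(1+x/2+\theta)/2$. For distinct qubit states $\Psi_0,\Psi_1$, let

$$\rho_Z^\theta(x,f)=\tfrac12(\Psi_0+\Psi_1)+\tfrac12\big(x/2+\theta x^2\big)(\Psi_1-\Psi_0).$$

At $\theta=0$, the first constraint in (4) gives $p(\pm1)=\alpha/2$. Then $\mathbb I(X;Y)=\alpha(1-\mathbb H_b(1/4))$, where $\mathbb H_b$ is the binary entropy. In units of $(\Psi_1-\Psi_0)/2$, we have $J=1+\alpha/3$, $H=\alpha$ and $G=\alpha/4$. The matrix inequality is therefore $\alpha\le3/11$. For $0<\alpha<3/11$ and small $\theta$, the distribution $p(\pm1)=\alpha(1\mp2\theta)/2$ remains feasible. Hence, as $\vartheta\to0$,

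$$C_{\rm kn}\to1-\mathbb H_b(1/4)\approx0.189,\qquad C_{\rm fb}\to\tfrac3{11}\big(1-\mathbb H_b(1/4)\big)\approx0.051.$$

### B. Secret-Key Rate

**Theorem 3 (Achievable Rate Pairs).** *Assume A1–A3 and let $R_K>0$. Suppose that for some $\beta>0$ and every $\theta$ there is $p_\theta\in\mathcal P_\theta$ under which*

$$\mathbb I_\theta(X;Y)\ge R+\beta,\qquad\mathbb I_\theta(X;Z)\le R+R_K-\beta.$$

*Then $(R,R_K)$ is achievable.*

The proof is in Appendix A.

**Remark 3 (Degraded Warden).** If $Z$ is a degraded version of $Y$ for each $\theta$, then every $R<C_{\rm fb}$ is achievable with every $R_K>0$. Take $\beta=\min\{C_{\rm fb}-R,R_K/2\}$, and mix the maximizer in Theorem 2 with $\delta_{x_0}$ until $\mathbb I_\theta(X;Y)=R+\beta$.

### C. Sublinear Throughput

**Theorem 4 (The Role of Feedback).**

1. *Assume A1, and suppose that $\delta_{x_0}$ is the only $p$ with $\sum_xp(x)\mu_\theta(x)=0$ for all $\theta$. Then codes that ignore the feedback and satisfy (1) have $\log|\mathcal M|=O(\sqrt n)$.*
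2. *Assume A1–A3 and a non-trivial receiver. For every sequence $b_n=o(n)$, there are feedback codes with finite key rate that satisfy (1) and have $\log|\mathcal M|\ge b_n$ for large $n$.*

The proof is in Appendix F. Part 1 applies to Example 2, so feedback there raises the throughput from $O(\sqrt n)$ to order $n$. Part 2 applies to the unknown threshold in Example 1.

## V. Conclusions

Over an unknown channel, the convex-hull condition no longer suffices for a positive covert rate. Under A1–A3, the single additional constraint in (4) gives the exact capacity, for classical and quantum wardens alike. We have not determined the least key rate for non-degraded wardens. Innocent states on the boundary of the hull, feedback that identifies only part of the parameter, and entangled channel inputs also remain open.

## Appendix A: Proof of Theorem 3

A *rule* draws $X_t$ from a distribution $P_t$ determined by $(X^{t-1},F^{t-1})$ and private randomness. It carries no message. We call it a $(p,\gamma)$-rule if $P_t\ge(1-\gamma)p$ entrywise at all times. Fix an $n^{-2}$-net $\Theta_n\subset\Theta$ of size $O(n^{2d})$. The following lemmas are proved in Appendices B–D.

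**Lemma 1 (Covert Estimation).** *For $4\le n_0\le n$ and $a\in(0,1]$, there is a rule of length $n_0$ and an estimate $\hat\theta\in\Theta_n$ such that, for all $\theta$,*

$$\mathbb D\big(\rho^\theta_{Z^{n_0}}\|\sigma_\theta^{\otimes n_0}\big)=O(a),\qquad\mathbb E|\hat\theta-\theta|^2=O\big(1/(an_0)\big).$$

**Lemma 2 (Covert Control).** *For large $n$, every $\hat\theta\in\Theta$ and every $p^*\in\mathcal P_{\hat\theta}$, there is a $(p^*,n^{-0.02})$-rule such that*

$$\|\rho^\theta_{Z^n}-\sigma_\theta^{\otimes n}\|_1=O(n^{-0.01})\quad\text{whenever }|\theta-\hat\theta|\le n^{-0.49}.$$

**Lemma 3 (Coding on a Rule).** *For each $\beta>0$ there is $\gamma>0$ with the following property. For all $n,\mathcal M,\mathcal K$ there are a random codebook with independent parts for different keys, a decoder depending only on the codebook, and an encoder for each $(p,\gamma)$-rule. If, under $p$,*

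$$\log|\mathcal M|\le n\big(\mathbb I_\theta(X;Y)-\beta\big),\qquad\log|\mathcal M||\mathcal K|\ge n\big(\mathbb I_\theta(X;Z)+\beta\big),$$

*then the expected error probability tends to zero. So does the expected trace distance between the warden's states under the code and under the rule. Both limits are uniform in $\theta$, $p$, the rule, $\mathcal M$ and $\mathcal K$.*

### A. Code Construction

The transmitter first runs Lemma 1 with $n_0=\lfloor n/\ln n\rfloor$ and $a=n^{-0.01}$. It then takes the rule of Lemma 2 for $\hat\theta$ and $p^*=p_{\hat\theta}$. In the remaining $n-n_0$ uses it encodes on this rule by Lemma 3, with margin $\beta/2$. The receiver ignores the first $n_0$ outputs and does not need $\hat\theta$.

### B. Reliability and Covertness

By Markov's inequality, $|\hat\theta-\theta|\le n^{-0.49}$ except with probability $O(n^{-0.01}\ln n)$. On this event Lemma 2 applies. Lemma 3 also applies for large $n$, by uniform continuity of mutual information.

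Given $(X^{n_0},F^{n_0})$, the outputs of the two phases are in a product state, and the second factor depends only on $\hat\theta$. Therefore

$$\|\rho^\theta_{Z^n}-\sigma_\theta^{\otimes n}\|_1\le\|\rho^\theta_{Z^{n_0}}-\sigma_\theta^{\otimes n_0}\|_1+\mathbb E\big\|\rho^\theta_{Z_{n_0+1}^n|\hat\theta}-\sigma_\theta^{\otimes(n-n_0)}\big\|_1. \tag{5}$$

Let $e_\theta$ be the expression inside the supremum in (1). By (5), Pinsker's inequality and the three lemmas, its codebook average tends to zero uniformly in $\theta$.

### C. One Codebook for All Parameters

Changing the codewords of one key changes $e_\theta$ by at most $3/|\mathcal K|$. McDiarmid's inequality gives

$$\mathbb P\{e_\theta>\mathbb Ee_\theta+1/n\}\le\exp\big(-2|\mathcal K|/(9n^2)\big).$$

Since $R_K>0$, some codebook satisfies $e_\theta\le\mathbb Ee_\theta+1/n$ on all of $\Theta_n$. Replacing the channel one use at a time shows that $e_\theta$ is $O(n)$-Lipschitz in $\theta$. Hence (1) holds. ∎

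## Appendix B: Proof of Lemma 1

Let $L=\lfloor\log n_0\rfloor-1$ and $\alpha_j=a2^{j-L}$, and choose any $\hat\theta_0\in\Theta_n$. Stage $j=1,\dots,L$ sends $2^j$ independent symbols from

$$P^{(j)}=(1-\alpha_j)\delta_{x_0}+\alpha_jp^\circ_{\hat\theta_{j-1}}.$$

Unused slots carry $x_0$. Let $\hat V(f|x)$ be the number of occurrences of $(x,f)$ in stage $j$, divided by $2^jP^{(j)}(x)$. Given the past, this estimate is unbiased, and its variance is $O(1/(2^j\alpha_j))$ by (2). Let $\hat\theta_j$ minimize $|\hat V-V_{\theta'}|$ over $\theta'\in\Theta_n$. By A3,

$$\mathbb E|\hat\theta_j-\theta|^2=O\big(1/(2^j\alpha_j)\big).$$

Taking $\hat\theta=\hat\theta_L$ proves the second claim.

Given the earlier inputs and feedback, the warden's outputs in stage $j$ are i.i.d. and in product with its earlier outputs. By (2), each differs from $\sigma_\theta$ by $O(\alpha_j|\hat\theta_{j-1}-\theta|)$. Since $\sigma_\theta\succeq wI$,

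$$\mathbb D(\rho\|\sigma_\theta)=O(|\rho-\sigma_\theta|^2). \tag{6}$$

Conditioning on the classical past does not increase conditional entropy. Stage $j$ therefore adds at most $O(2^j\alpha_j^2\,\mathbb E|\hat\theta_{j-1}-\theta|^2)=O(\alpha_j)$ to the relative entropy. For $j=1$ this uses the boundedness of $\Theta$. Finally, $\sum_j\alpha_j\le2a$. ∎

## Appendix C: Proof of Lemma 2

In Burke's theorem, the departures of a stationary M/M/1 queue are Poisson whatever the service rate, and the queue length is independent of past departures. We construct a controller state that is, in the same way, nearly independent of the warden's past outputs.

Put $\varepsilon=n^{-0.49}$, $\lambda=n^{-0.46}$ and $\eta=n^{-0.02}$. Symbols without a parameter are evaluated at $\hat\theta$.

### A. The Controller

Let $p=(1-\eta)p^*+\eta p^\circ$, and let $\hat{\mathbb E}$ denote expectation under $p(x)V(f|x)$. Define

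$$r(x,f)=-\frac{(1-\eta)p^*(x)}{p(x)}H(p^*)J(p^*)^+s(x,f),\qquad\psi=g-r.$$

The inequality in (4) gives $HJ^+J=H$ and $HJ^+H^T\preceq G$ at $p^*$. The fraction above lies in $[0,1]$, and $s$ has zero mean given $X$. Hence

$$\hat{\mathbb E}[\psi|X=x]=\mu(x),\qquad\hat{\mathbb E}[rs^T]=-(1-\eta)H(p^*),\qquad\hat{\mathbb E}[rr^T]\preceq(1-\eta)G(p^*)\preceq\hat{\mathbb E}[gg^T]. \tag{7}$$

Let the dither $\xi$ be $(\hat{\mathbb E}[gg^T]-\hat{\mathbb E}[rr^T])^{1/2}$ times a vector of independent uniform signs. Put

$$\zeta=\psi(X,F)+\xi,\qquad A=\hat{\mathbb E}[\psi g^T],\qquad\Sigma=A+A^T.$$

Expanding $rr^T=(g-\psi)(g-\psi)^T$ and using (2), we get

$$\hat{\mathbb E}\zeta=0,\qquad\hat{\mathbb E}[\zeta\zeta^T]=\Sigma\succeq\hat{\mathbb E}[\mu\mu^T]\succeq\eta c_0w^2I. \tag{8}$$

By (7), $\hat{\mathbb E}|\psi|^2=O(1)$, so $A=O(1)$. Every pair $(x,f)$ has probability at least $\eta c_0w$, so $|\psi|$ and $|\zeta|$ are $O(\eta^{-1/2})$. Since $v^TAv=v^T\Sigma v/2$, we also have $A^{-1}=O(1/\eta)$.

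The bounded vectors $u_x=p^\circ(x)\Gamma^{-1}\mu(x)$ satisfy

$$\sum_xu_x=0,\qquad\sum_x\mu(x)u_x^T=I. \tag{9}$$

The rule starts from $S_1\sim\mathcal N(0,I_k)$ and, with a fresh dither at each step, sets

$$P_t(x)=p(x)-\lambda\,u_x^TA^TS_t\,\mathbf 1\{|S_t|\le3/\eta\},\qquad S_{t+1}=S_t+\lambda\zeta_t.$$

Because $\lambda/\eta=o(\eta)$, we have $P_t\ge(1-\eta)p^*+\eta p^\circ/2$ for large $n$. This is therefore a $(p^*,\eta)$-rule.

### B. The Equilibrium under the True Channel

Fix $\theta$ with $|\theta-\hat\theta|\le\varepsilon$, and define

$$b=\sum_{x,f}p(x)V_\theta(f|x)\psi(x,f),\qquad p'(x)=p(x)-u_x^Tb,\qquad\sigma'=\sum_xp'(x)\rho_Z^\theta(x).$$

Taylor expansion and (7) give

$$\begin{aligned}b&=\big(\hat{\mathbb E}[gs^T]+(1-\eta)H(p^*)\big)(\theta-\hat\theta)+O(\varepsilon^2),\\ \sum_xp(x)\mu_\theta(x)&=\big(\hat{\mathbb E}[gs^T]+H(p)\big)(\theta-\hat\theta)+O(\varepsilon^2).\end{aligned}$$

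In particular $b=O(\varepsilon)$, and $p'$ is a distribution. Using (9), we obtain

$$\sigma'-\sigma_\theta=\eta H(p^\circ)(\theta-\hat\theta)+O(\varepsilon^2)=O(n^{-0.51}), \tag{10}$$

$$\sum_{x,f}p'(x)V_\theta(f|x)\psi(x,f)=O(\varepsilon^2\eta^{-1/2})=O(n^{-0.97}). \tag{11}$$

By (6), (10) and Pinsker's inequality, $\|\sigma'^{\otimes n}-\sigma_\theta^{\otimes n}\|_1=O(n^{-0.01})$. It remains to compare the warden's state with $\sigma'^{\otimes n}$.

Let $v_0=(\lambda A^T)^{-1}b=O(n^{-0.01})$ and $\tilde S_t=S_t-v_0$. Write $Q_v$ for the input distribution used when $\tilde S_t=v$. For $|v|\le2.5/\eta$,

$$Q_v(x)=p'(x)-\lambda u_x^TA^Tv. \tag{12}$$

### C. The State Stays Bounded

For $|v|\le1/\eta$, equations (7)–(9), (11) and (12) give, under the true channel,

$$\mathbb E[\zeta_t|\tilde S_t=v]=-\lambda A^Tv+O(n^{-0.92}),\qquad\mathbb E[\zeta_t\zeta_t^T|\tilde S_t=v]=\Sigma+O(n^{-0.42}).$$

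Since $\lambda(1+|v|)|\zeta|=O(n^{-0.4})$, a second-order expansion yields

$$\mathbb E\big[e^{(|\tilde S_{t+1}|^2-|v|^2)/4}\,\big|\,\tilde S_t=v\big]=1-\frac{\lambda^2}8\big(v^T\Sigma v-2\operatorname{Tr}\Sigma\big)+O(n^{-1.2}).$$

This is at most 2. By (8) and $n^{-1.2}=o(\lambda^2)$, it is at most 1 when $|v|^2\ge c_2/\eta$. Stop the process $e^{|\tilde S_t|^2/4}$ when $|\tilde S_t|$ first exceeds $1/\eta$. Its initial mean is $O(1)$, and each step adds at most $e^{c_2/\eta}$ to the mean. Thus

$$\mathbb P\Big\{\max_{t\le n}|\tilde S_t|>1/\eta\Big\}\le\big(O(1)+ne^{c_2/\eta}\big)e^{-1/(4\eta^2)}, \tag{13}$$

which decays faster than every power of $n$.

### D. One Step from a Gaussian State

Let $\pi$ be the standard Gaussian density on $\mathbb R^k$. If $\tilde S_t$ had density $\pi$, then $(Z_t,\tilde S_{t+1})$ would have the operator-valued density $\Omega(v)\pi(v)$, where

$$\Omega(v)=\sum_{x,f}V_\theta(f|x)\rho_Z^\theta(x,f)\,\mathbb E_\xi\Big[Q_{v-\lambda\zeta}(x)\,e^{\lambda v^T\zeta-\lambda^2|\zeta|^2/2}\Big]$$

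and $\zeta=\psi(x,f)+\xi$. For $|v|\le2/\eta$, substituting (12) gives $\Omega=\sigma'+\Omega_1+\Omega_2+O(n^{-1.2})$, with

$$\begin{aligned}\Omega_1(v)&=\lambda\sum_{x,f}V_\theta(f|x)\rho_Z^\theta(x,f)\big[p'(x)v^T\psi-u_x^TA^Tv\big],\\ \Omega_2(v)&=\lambda^2\sum_{x,f}V_\theta(f|x)\rho_Z^\theta(x,f)\,\mathbb E_\xi\Big[\tfrac12p'(x)\big((v^T\zeta)^2-|\zeta|^2\big)-(v^T\zeta)\,u_x^TA^Tv+u_x^TA^T\zeta\Big].\end{aligned}$$

Two cancellations occur at $\theta=\hat\theta$, where $p'=p$ and $\rho_Z(x,f)=\sigma+g(x,f)$. By (7)–(9),

$$\Omega_1(v)=\lambda\big(\hat{\mathbb E}[g\psi^T]v-A^Tv\big)=0,$$

$$\operatorname{Tr}\Omega_2(v)=\lambda^2\Big(\tfrac12v^T\Sigma v-\tfrac12\operatorname{Tr}\Sigma-v^TA^Tv+\operatorname{Tr}A\Big)=0.$$

The first comes from the choice of the gain $A$, and the second from the choice of the dither.

Passing from $\hat\theta$ to $\theta$ changes $V_\theta$, $\rho_Z^\theta$ and $p'$ by $O(\varepsilon)$. Hence $\Omega_1=O(\lambda\varepsilon\eta^{-3/2})$, $\Omega_2=O(\lambda^2\eta^{-3})$ and $\operatorname{Tr}\Omega_2=O(\lambda^2\varepsilon\eta^{-3})$. By (9) and (11), $\operatorname{Tr}\Omega_1=O(\lambda\eta^{-1}n^{-0.97})$. The quadratic polynomial $\Delta=\Omega_1+\Omega_2$ therefore satisfies, on $|v|\le2/\eta$,

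$$\Delta=O(n^{-0.8}),\qquad\nabla_v\Delta=O(n^{-0.8}),\qquad\operatorname{Tr}\Delta=O(n^{-1.2}). \tag{14}$$

A1 gives $\rho_Z^\theta(x)\succeq w^3I$, and $Q_v(x)\ge\eta c_0/2$ for all $v$. So we also have the global bound

$$\|\ln\Omega(v)\|_\infty\le|v|+O(\ln n). \tag{15}$$

### E. Covertness Analysis

Let $D_t$ be the relative entropy of the true state of $(Z^{t-1},\tilde S_t)$ with respect to $\sigma'^{\otimes(t-1)}\otimes\pi$. Then $D_1=|v_0|^2/2=O(n^{-0.02})$.

One step of the rule is a channel from $\tilde S_t$ to $(Z_t,\tilde S_{t+1})$ that maps $\pi$ to $\Omega\pi$. By data processing, the new state has relative entropy at most $D_t$ with respect to $\sigma'^{\otimes(t-1)}\otimes\Omega\pi$. Changing the reference state gives

$$D_{t+1}\le D_t+\mathbb E\operatorname{Tr}\Big[\rho_Z^\theta(X_t,F_t)\big(\ln\Omega(\tilde S_{t+1})-\ln\sigma'\big)\Big]. \tag{16}$$

The event $|\tilde S_t|>1/\eta$ contributes $O(n^{-2})$ to this expectation. This follows from (13), (15), the bound $\mathbb E|\tilde S_{t+1}|^2=O(n^2)$, and the Cauchy–Schwarz inequality.

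Now condition on $\tilde S_t=v$ with $|v|\le1/\eta$. Let $\mathcal L$ be the derivative of the matrix logarithm at $\sigma'\succeq w^3I$. It is bounded and satisfies $\operatorname{Tr}[\sigma'\mathcal L(\Delta)]=\operatorname{Tr}\Delta$. Since $\tilde S_{t+1}-v=O(n^{-0.4})$, (14) gives

$$\ln\Omega(\tilde S_{t+1})-\ln\sigma'=\mathcal L(\Delta(v))+O(n^{-1.2}).$$

By (12), the conditional mean of $\rho_Z^\theta(X_t,F_t)$ is $\sigma'+O(n^{-0.4})$. The conditional expectation in (16) is thus $\operatorname{Tr}\Delta(v)+O(n^{-1.2})=O(n^{-1.2})$.

Summing over $t$ gives $D_{n+1}=O(n^{-0.02})$. Discarding $\tilde S_{n+1}$ and applying Pinsker's inequality completes the proof. ∎

## Appendix D: Proof of Lemma 3

We omit $\theta$ from the notation. For $\nu\in(0,1)$ and $\alpha=1+\nu$, define the Rényi informations

$$I^-_\nu=-\frac{1-\nu}\nu\log\operatorname{Tr}\big(\mathbb E\rho_Y(X)^{1-\nu}\big)^{\frac1{1-\nu}},\qquad I^+_\nu=\frac1\nu\log\mathbb E\big\|\rho_Z^{-\frac\nu{2\alpha}}\rho_Z(X)\rho_Z^{-\frac\nu{2\alpha}}\big\|_\alpha^\alpha,$$

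where $\rho_Z=\mathbb E\rho_Z(X)$. As $\nu\downarrow0$, they converge monotonically to $\mathbb I(X;Y)$ and $\mathbb I(X;Z)$. They are continuous on the compact set of input distributions and channels with $\rho_Z(x)\succeq w^3I$. By Dini's theorem, we can fix $\nu$ so that both are within $\beta/4$ of their limits on this set.

Next choose $\gamma\in(0,1/3)$ with $6\gamma\log(1/w)\le\nu\beta/8$. Take it small enough that changing $p$ by $2\gamma$ in $\ell_1$ changes each mutual information by at most $\beta/4$.

### A. Codebook Generation

Let $N=\lceil|\mathcal X|^2/\gamma\rceil$. For each message and key, draw a codeword $U^n$ independently and uniformly from $[1:N]^n$.

### B. Encoding

Round $p$ down to multiples of $1/N$ and give the remaining mass to its most likely symbol. The result $\tilde p$ satisfies $\tilde p\le(1+\gamma)p$, so $\|\tilde p-p\|_1\le2\gamma$ and $P_t\ge(1-2\gamma)\tilde p$. Choose a map $\kappa:[1:N]\to\mathcal X$ with $\kappa(U)\sim\tilde p$. Below, $I_\nu^\pm$ and $\rho_Z$ are evaluated at $\tilde p$.

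At time $t$ the encoder tosses a coin that shows heads with probability $2\gamma$. On tails it sends $\kappa(U_t)$. On heads it samples from $(P_t-(1-2\gamma)\tilde p)/(2\gamma)$. Averaged over $U^n$, this reproduces the rule exactly.

There are at most $3\gamma n$ heads except with probability $e^{-2\gamma^2n}$. We condition on this event, which is independent of the codeword, at a vanishing cost. For $B\in\{Y,Z\}$, let $\omega_B(u^n)$ be the resulting output state. Then

$$\omega_B(u^n)\preceq w^{-6\gamma n}\bigotimes_t\rho_B(\kappa(u_t)). \tag{17}$$

Indeed, with all private randomness fixed, $x_t$ is a function of $f^{t-1}$, and the output is $\sum_{f^n}\bigotimes_tV(f_t|x_t)\rho_B(x_t,f_t)$. By A1, replacing $x_t$ with $\kappa(u_t)$ costs a factor of at most $w^{-2}$ per head.

### C. Decoding

For a threshold $T$, Hayashi [22, Secs. 4–5] constructs projectors $\Pi(u^n)$ that do not depend on the channel. For the memoryless channel $u\mapsto\rho_Y(\kappa(u))$, with average output $\rho_Y$, they satisfy

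$$\mathbb E\operatorname{Tr}\Big[\bigotimes_t\rho_Y(\kappa(U_t))\,\big(I-\Pi(U^n)\big)\Big]\le\operatorname{poly}(n)\,T^\nu2^{-n\nu I_\nu^-},\qquad\operatorname{Tr}\big[\rho_Y^{\otimes n}\Pi(u^n)\big]\le\frac{\operatorname{poly}(n)}T.$$

The polynomial depends only on $N$ and the dimension of $Y$.

Take $T=|\mathcal M|2^{n\beta/4}$, and use the square-root measurement of the projectors belonging to the key. By the Hayashi–Nagaoka inequality [23], the expected error over the memoryless channel is at most twice the first bound plus $4|\mathcal M|$ times the second. This is at most $\operatorname{poly}(n)2^{-n\nu\beta/4}$. By (17), the expected error over $\omega_Y$ is at most $\operatorname{poly}(n)2^{-n\nu\beta/8}$.

### D. Covertness Analysis

By [24, Theorem 1], any classical-quantum channel $\omega$, full-rank state $\tau$, and $L$ i.i.d. inputs satisfy

$$\mathbb E\Big\|\frac1L\sum_{i=1}^L\omega(U_i)-\mathbb E\omega(U)\Big\|_1\le2L^{-\nu/\alpha}\Big(\mathbb E\big\|\tau^{-\frac\nu{2\alpha}}\omega(U)\tau^{-\frac\nu{2\alpha}}\big\|_\alpha^\alpha\Big)^{1/\alpha}.$$

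Apply this with $\omega=\omega_Z$, $\tau=\rho_Z^{\otimes n}$ and $L=|\mathcal M||\mathcal K|$. Schatten norms are monotone on positive operators, so (17) bounds the right side by

$$2w^{-6\gamma n}2^{(nI_\nu^+-\log L)\nu/\alpha}\le2\cdot2^{-n\nu\beta/8}.$$

This proves the lemma. ∎

## Appendix E: Converse Proof of Theorem 2

Consider codes of rate $R$ for which the left side of (1) is at most $\epsilon_n$, where $0<\epsilon_n\to0$. Fix $\theta$, and let $p_n$ be the time-averaged input distribution under $\theta$. Pass to a subsequence along which $p_n\to p$. Averaging the single-letter marginals in (1) gives $\sum_xp(x)\rho_Z^\theta(x)=\sigma_\theta$.

### A. The Rate

Given $X_t$, the system $Y_t$ is in product with $(M,K,Y^{t-1})$. Fano's inequality, the Holevo bound, strong subadditivity and concavity give

$$nR-o(n)\le\mathbb I(M;Y^n|K)\le\sum_t\big[\mathbb H(Y_t)-\mathbb H(Y_t|X_t)\big]\le n\,\mathbb I_\theta(X;Y)\big|_{p_n}.$$

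It remains to show that $p$ satisfies the matrix inequality in (4).

### B. What the Transmitter Can Learn

Fix $h\in\mathbb R^d$ with $|h|\le1$. Let $\mathbb E_h$ denote expectation under $\theta_n=\theta+h/\sqrt n$, which lies in $\Theta$ for large $n$. The encoder does not depend on the parameter, so the likelihood ratio of $(X^t,F^t)$ is

$$\Lambda_t=\prod_{i\le t}\frac{V_{\theta_n}(F_i|X_i)}{V_\theta(F_i|X_i)}.$$

By A1,

$$\mathbb E_0\Lambda_t^2-\mathbb E_0\Lambda_{t-1}^2=\frac1n\mathbb E_0\Big[\Lambda_{t-1}^2\big(h^TJ_\theta(\delta_{X_t})h+O(|h|^3)\big)\Big].$$

It follows that $\mathbb E_0(\Lambda_t-1)^2=O(|h|^2)$, and hence $\mathbb E_0|\Lambda_t^2-1|=O(|h|)$. Substituting this back and summing gives

$$\mathbb E_0(\Lambda_n-1)^2=h^TJ_\theta(p_n)h+O(|h|^3). \tag{18}$$

### C. What Covertness Requires

Fix a unit vector $a\in\mathbb R^k$, regarded as a Hermitian operator. Let the warden measure $a$ on each output, with outcomes $O_t$. Under $\theta_n$, decompose

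$$T\triangleq\frac1{\sqrt n}\sum_t\big(O_t-\operatorname{Tr}[a\sigma_{\theta_n}]\big)=T_1+T_2+T_3,$$

where

$$T_1=\frac1{\sqrt n}\sum_ta^Tg_\theta(X_t,F_t),\qquad T_2=\frac1{\sqrt n}\sum_ta^T(g_{\theta_n}-g_\theta)(X_t,F_t).$$

Given $(X^n,F^n)$, the remainder $T_3$ is a normalized sum of independent, bounded, centered variables. Also $|T_2|=O(|h|)$. Taylor expansion and (18) give

$$\mathbb E_hT_2=a^TH_\theta(p)h+O(|h|^2)+o(1). \tag{19}$$

By covertness at $\theta_n$, the law of $T$ is within $\epsilon_n$ of that of a normalized sum of bounded, centered i.i.d. variables. Thus $T$ converges in law to $\mathcal N(0,v)$, where $v$ is the variance of $a$ in $\sigma_\theta$. Hoeffding's inequality, applied to that sum and to $T_3$, gives

$$\mathbb P_h\{|T_1|>y\}\le\epsilon_n+O(e^{-c_3y^2}).$$

The truncation $\tilde T_1=T_1\mathbf 1\{|T_1|\le\epsilon_n^{-1/4}\}$ therefore has bounded fourth moment and equals $T_1$ with probability tending to one. So $\tilde T_1+T_2+T_3$ has bounded fourth moment and the same limit law as $T$. Its first two moments converge, and since $T_3$ is conditionally centered,

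$$\mathbb E_h\tilde T_1+\mathbb E_hT_2\to0,\qquad\mathbb E_0\tilde T_1\to0,\qquad\mathbb E_0\tilde T_1^2+\mathbb E_0T_3^2\to v. \tag{20}$$

The states $\rho_Z^\theta(x,f)$ average to $\sigma_\theta$ under $p$. The law of total variance then gives $\mathbb E_0T_3^2\to v-a^TG_\theta(p)a$. Hence $\mathbb E_0\tilde T_1^2\to a^TG_\theta(p)a$.

### D. The Matrix Inequality

The statistic $\tilde T_1$ is a function of $(X^n,F^n)$ that does not depend on $h$. By the Cauchy–Schwarz inequality,

$$\big(\mathbb E_h\tilde T_1-\mathbb E_0\tilde T_1\big)^2\le\mathbb E_0\tilde T_1^2\cdot\mathbb E_0(\Lambda_n-1)^2.$$

Insert (18)–(20) and let $n\to\infty$. Then replace $h$ by $yh$, divide by $y^2$, and let $y\to0$. This gives

$$\big(a^TH_\theta(p)h\big)^2\le\big(a^TG_\theta(p)a\big)\big(h^TJ_\theta(p)h\big).$$

By homogeneity this holds for all $a$ and $h$, which is the matrix inequality in (4). Thus $p\in\mathcal P_\theta$. Since $\theta$ was arbitrary, the converse follows. ∎

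## Appendix F: Proof of Theorem 4

*Part 1.* Consider the span of the vectors $(a^T\mu_\theta(x))_{x\ne x_0}$ over all $a$ and $\theta$. By hypothesis, no nonzero nonnegative vector is orthogonal to it. By Gordan's theorem it contains a strictly positive vector. So there are pairs $(a_i,\theta_i)$, $i=1,\dots,L$, with

$$\sum_ia_i^T\mu_{\theta_i}(x)\ge1\quad\text{for all }x\ne x_0.$$

If $X^n$ has at least $2Ly\sqrt n$ non-innocent symbols, then one of the events

$$\mathcal E_i=\Big\{\sum_ta_i^T\mu_{\theta_i}(X_t)\ge2y\sqrt n\Big\}$$

occurs. Under $\theta_i$, let the warden measure $a_i$ on each output and raise an alarm if the sum exceeds its innocent mean by $y\sqrt n$. By Chebyshev's inequality, the false-alarm probability and the miss probability given $\mathcal E_i$ are $O(y^{-2})$. Covertness gives $\mathbb P(\mathcal E_i)\le O(y^{-2})+o(1)$.

Without feedback, the law of $X^n$ does not depend on $\theta$. For a large constant $y$, there are therefore fewer than $2Ly\sqrt n$ non-innocent symbols with probability at least $1/2$. For such inputs, A1 bounds the receiver's state by $w^{-4Ly\sqrt n}\rho^\theta_Y(x_0)^{\otimes n}$. Hence

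$$1-P_e^\theta\le\frac12+\frac{w^{-4Ly\sqrt n}}{|\mathcal M|},$$

and so $\log|\mathcal M|=O(\sqrt n)$.

*Part 2.* Fix a small $a>0$ and run Lemma 1 with $n_0=\lfloor n/2\rfloor$. In the remaining uses, take the constant rule $(1-a)\delta_{x_0}+ap^\circ_{\hat\theta}$. By (6), its expected relative entropy from the innocent state is $O(na^2\,\mathbb E|\hat\theta-\theta|^2)=O(a)$.

By (3), Lemma 3 applies with $\beta=c_1a/2$, $R=c_1a/8$ and $R_K=\log|\mathcal X|+1$. Inequality (5) and the codebook selection in Appendix A give codes for which the left side of (1) is $O(\sqrt a)+o(1)$. Finally, let $a=a_n\to0$ so slowly that the $o(1)$ term still vanishes and $c_1a_nn/8\ge b_n$ for large $n$. ∎
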